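# One-layer gated RNNs implement generic linear attention at a cost strictly between quadratic and cubic

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear self-attention layer of dimension $d$ has $3d^2$ weights. Zucchet et al. (2023) reproduced it exactly with one diagonal linear recurrent layer, using bilinear input gating and either output gating or side gating. Both constructions have order $d^3$ nonzero weights. Here, we ask how many nonzero weights these one-layer architectures need. For side gating, the cubic count is optimal: almost every attention layer cannot be approximated arbitrarily well with fewer than $d^2(d+1)/2$ of them. For output gating, it is not: we implement every single-head layer exactly with $O(d^{2.963})$. The size of attention nevertheless remains out of reach. Using recent circuit bounds of Ye (2026), we prove that, for large $d$, exactly implementing almost every layer takes more than $d^{2+c}$ nonzero weights, for an absolute constant $c>0$. A second linear readout, which adds no expressive power, lowers the cost to $O(d^2)$.

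## 1 Introduction

Transformers (Vaswani et al., 2017) and recurrent neural networks (RNNs) have been converging. Linear attention can be run as a recurrence (Katharopoulos et al., 2020; Yang et al., 2023), and recent RNNs surround a linear recurrence with multiplicative gates (Orvieto et al., 2023; Gu & Dao, 2023). Zucchet et al. (2023) made the connection exact. They showed that a one-layer gated RNN can implement any linear self-attention layer, and that trained networks find this solution.

The translation is expensive. Attention has $3d^2$ parameters, and the RNN has $O(d^4)$, or $O(d^3)$ if its output gating is replaced by side gating. Most of the $O(d^4)$ parameters are zero, both in the construction and after training, so one may hope that a sparse network closes the gap. Yet the known constructions keep order $d^3$ nonzero weights, because each of $d^2$ neurons carries its own copy of a row of a projection matrix. Work on shrinking the state of linear attention (e.g., Nazari & Rusch, 2026) concerns a different resource, and we know of no earlier result on whether this copying can be avoided.

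We answer this question for one recurrent layer and one attention head. With side gating, copying is unavoidable: generic attention layers need $\Theta(d^3)$ nonzero weights. With output gating, $O(d^{2.963})$ suffice for every layer. The network stores key-values in superposition and cancels the resulting interference exactly through its query neurons. Counting nonzero weights thus reverses the ranking of the two architectures. We then show that exact implementation of generic layers with output gating requires more than $d^{2+c}$ weights for large $d$. This last result relies on a theorem of Ye (2026).

| Architecture | Lower bound (generic layers) | Upper bound (all layers) |
|---|---|---|
| Side gating | $d^2(d+1)/2$ (Theorem 2) | $3d^3+2d^2$ (Zucchet et al.) |
| Output gating | $d^{2+c}$ (Theorem 3) | $O(d^{2.963})$ (Theorem 1) |
| Output gating, two linear readouts | – | $O(d^2)$ (Section 6) |

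*Table 1: Nonzero weights needed to implement linear self-attention exactly, for large $d$.*

Our tools come from algebraic complexity. The closest precedents for the construction split the identity on a tensor product into two parts, each of low rank across a different cut. This idea underlies the sum-of-squares formulas of Hrubeš (2024) and the crossing decompositions of Gaspers (2026), who credits the latter to a 2026 preprint of Anthropic. Those results bound ranks. A gated RNN also needs one part to consist of products of linear forms and the other to be sparsely wired. We obtain both properties by truncating an expansion by degree, in the spirit of Croot et al. (2017) and Alman & Williams (2017).

## 2 Background

### 2.1 Linear self-attention

Write $V=W_V$ for the value matrix and $A=W_K^\top W_Q$ for the product of the key and query matrices. On inputs $x_t\in\mathbb R^d$, causal linear self-attention outputs

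$$y_t=\sum_{t'\le t} f(x_{t'},x_t),\qquad f(u,x)=Vu\,(u^\top Ax).\tag{1}$$

Throughout, $u$ denotes a stored token and $x$ the current one.

### 2.2 Gated recurrent neural networks

We use the two architectures of Zucchet et al. (2023). With $\bar x=(x,1)$ and $h_0=0$, both update their state as

$$h_t=\lambda\odot h_{t-1}+(W^{\rm in}_{\rm m}\bar x_t)\odot(W^{\rm in}_{\rm x}\bar x_t).$$

We index time so that $h_t$ includes $x_t$. The output is

$$y_t=D\big((W^{\rm out}_{\rm m}h_t)\odot(W^{\rm out}_{\rm x}h_t)\big)\quad\text{(output gating)},$$

$$y_t=D\big((W^{\rm side}\bar x_t)\odot h_t\big)\quad\text{(side gating)}.$$

Each product in the output gating is a *gate*. The *size* of a network is the number of nonzero entries in $\lambda$ and in all its matrices. Weights are arbitrary real numbers, and the numbers of neurons and gates are unrestricted. A network *implements* the attention layer if it satisfies (1) on every sequence.

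A *memory neuron* has $\lambda=1$ and accumulates a product of two linear forms in $u$. A *query neuron* has $\lambda=0$ and holds a linear form in $x$. Our lower bounds do not assume that neurons are of these two kinds.

## 3 Theoretical construction

**Theorem 1.** *For all $V,A\in\mathbb R^{d\times d}$, there is an RNN with output gating, of size $O(d^{2.963})$, that implements (1).*

We outline the construction here and prove the theorem in Appendix A.

### 3.1 Key ideas

Set $v=Vu$, $k=u$ and $q=Ax$, so that $f=v\,(k\cdot q)$. The direct construction stores the $d^2$ products $v_ik_j$. Each costs $d$ weights because $V$ is dense. Consider instead

$$v\,(k\cdot q)=(vk^\top+kv^\top)\,q-k\,(v\cdot q).\tag{2}$$

The first term superposes key-values in pairs, so it needs only about $d^2/2$ dense memory neurons. The second term removes the interference. It equals $uu^\top(V^\top Ax)$, in which $V$ has moved to the query side. It needs just $d$ dense query neurons, together with the sparse memory neurons $u_au_b$.

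Identity (2) saves a factor of two. To save a power of $d$, we view $v$ and $k$ as polynomials of degree $\ell$, and $q$ as a differential operator of order $\ell$. Then (2) is the case $\ell=1$ of the Leibniz rule. For larger $\ell$, a product of polynomials has far fewer coefficients than there are key-values, as in the convolutional memories of Plate (1995). The interference splits into terms of orders $1,\dots,\ell$. We remove the low orders with further polynomial products, and the high orders with query neurons.

### 3.2 On the number of weights needed

We take $\ell=\Theta(\log d)$ and place the cutoff at order $2\ell/3$. The network then has the following parts.

| Part | Number | Weights each |
|---|---|---|
| Memory neurons holding superpositions | $O(d^{1.9626})$ | $O(d)$ |
| Gates reading them | $d^2$ | $O(d^{0.8884})$ |
| Query neurons cancelling interference | $O(d^{1.9544})$ | $O(d)$ |
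| Gates cancelling interference | $O(d^{2.9544})$ | $3$ |
| Memory neurons $u_au_b$ | $d^2$ | $3$ |
| Query neurons holding $Ax$ | $d$ | $O(d)$ |

*Table 2: Composition of the network of Theorem 1.*

Each dense query neuron is shared by many gates. Side gating dispenses with query neurons, and so loses this possibility.

## 4 Side gating requires a cubic number of weights

**Theorem 2.** *Let $A$ be invertible. For Lebesgue-almost every $V$, there is $\varepsilon>0$ such that every side-gated RNN of size less than $d^2(d+1)/2$ has mean squared error at least $\varepsilon$ at time $t=2$, on independent standard Gaussian inputs.*

Counting parameters would only give $d^2$. We gain a further factor of order $d$ by differentiating. If a sparsity pattern can follow a generic $V$, then changes in its weights must reproduce every change in $V$. With side gating, changing one weight adds a single vector-valued quadratic function of $u$, multiplied by a linear form in $x$. Changes in $V$, probed with all queries, generate all $d^2(d+1)/2$ such functions.

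Tangent-space arguments are classical for tensor decompositions, and Ye (2026, Appendix B) also uses differentiation for generic Kronecker products. Appendix B below gives the proof, including the passage to approximate networks.

## 5 Output gating cannot reach a quadratic number of weights

**Theorem 3.** *There are absolute constants $c>0$ and $d_0$ with the following property. Let $d\ge d_0$, let $A$ be invertible, and let the entries of $V$ be algebraically independent over $\mathbb Q$. Then every RNN with output gating that implements (1) has size greater than $d^{2+c}$.*

The hypotheses of Theorems 2 and 3 hold with probability one when $W_V,W_K,W_Q$ have independent Gaussian entries.

Ye (2026) proves that Kronecker powers of a generic matrix have no near-linear-size linear circuits of constant depth. We turn a small RNN into a circuit that violates this bound, following Alman (2021) in passing from one matrix to its Kronecker powers. The RNN is not itself a small linear circuit, for two reasons.

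1. **Input gates are cheaper than wires.** A neuron with $z$ input weights can depend on order $z^2$ key-values. However, such neurons are few, so they reduce the dimension. Applying them in groups of doubling size makes the overhead exponentially small in the depth.
2. **Query neurons apply a dense matrix almost for free.** This is what Theorem 1 exploits. However, that matrix acts only on the key index. We reuse one key index for many applications of $V$ and postpone all these dense maps to a single final step. A related postponement appears in the triangular batches of Ye (2026, Section 15), credited there to Alman.

Appendix C contains the proof.

## 6 Implications for existing classes of RNNs

The one-layer LSTM construction of Zucchet et al. (2023) is a side-gated network once its activations are linearized. Theorem 2 therefore applies to that idealized regime, in which the gates do not read the hidden state. It does not cover general LSTMs.

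Shared projections change the picture. Take the memory neurons $u_au_b$, the $d$ query neurons $Ax$, and $d^2$ gates that compute $\sum_{t'\le t}x_{t'}x_{t'}^\top Ax_t$. Then apply $V$ in a second linear readout. This network has size at most $8d^2+d$. The two readouts can be merged into one without changing the function, but by Theorem 3 no choice of weights in the merged architecture keeps the size quadratic for generic layers. Layers that build in shared projections, such as gated linear attention (Yang et al., 2023), likewise escape our lower bounds.

## 7 Discussion

The cost of attention in a one-layer gated RNN depends on how its gates are wired. For generic layers, side gating has exponent exactly $3$, whereas output gating has an exponent strictly between $2$ and $3$. Sparsity can thus replace part, but not all, of the weight sharing that attention has by design.

Several limits remain. We do not determine the exponent for output gating, and our constant $c$ is small and depends on an unspecified constant in Ye's preprint. Theorem 3 concerns exact implementation. Theorem 2 gives a positive error but does not quantify it. The network of Theorem 1 is wide, uses large coefficients, and beats the direct construction only for very large $d$. We make no claim that gradient descent finds it. Whether a fixed relative error permits much sparser networks is open.

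## A Details of the construction

This appendix proves Theorem 1. It suffices to write $f(u,x)$ as a readout of gates, each multiplying a linear combination of memory-neuron inputs by one query neuron. Memory neurons sum their inputs over time, so the network then outputs (1).

### A.1 Tokens as polynomials

We use $n$ variables $\xi=(\xi_1,\dots,\xi_n)$ and standard multi-index notation: $|\mu|=\sum_j\mu_j$, $\mu!=\prod_j\mu_j!$ and $\binom{\mu}{\alpha}=\prod_j\binom{\mu_j}{\alpha_j}$, with inequalities read coordinatewise. There are $N_j=\binom{n+j-1}{j}$ monomials of degree $j$.

Choose $n,\ell$ with $N_\ell\ge d$, and label the coordinates of $\mathbb R^d$ by distinct multi-indices of degree $\ell$. Entries with unused labels are zero, and outputs with unused labels are discarded. From the vectors $v=Vu$, $k=u$ and $q=Ax$, form

$$v(\xi)=\sum_\mu v_\mu\xi^\mu,\qquad k(\xi)=\sum_\mu k_\mu\xi^\mu,\qquad q(\xi)=\sum_\mu q_\mu\frac{\xi^\mu}{\mu!}.$$

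Then $q(\partial)k=u^\top Ax$, so $f(u,x)$ is the coefficient vector of $v\cdot q(\partial)k$. We write

$$q^{(\alpha)}=\partial^\alpha q=\sum_{|\eta|=\ell-|\alpha|}q_{\alpha+\eta}\frac{\xi^\eta}{\eta!}.\tag{3}$$

### A.2 Splitting the output

For $0\le i,s\le\ell$, define the polynomials of degree $\ell$

$$R_i=\sum_{|\alpha|=i}\frac1{\alpha!}\,q^{(\alpha)}(\partial)\big[(\partial^\alpha v)\,k\big],\qquad S_s=\sum_{|\gamma|=s}\frac1{\gamma!}\,(\partial^\gamma v)\;q^{(\gamma)}(\partial)k.$$

The target is $S_0$.

**Lemma 4.** *For $1\le r\le\ell$,*

$$S_0=\sum_{i<r}(-1)^iR_i+(-1)^r\sum_{s\ge r}\binom{s-1}{r-1}S_s.\tag{4}$$

*Proof.* For polynomials $P,F,G$, the Leibniz rule reads

$$P(\partial)(FG)=\sum_\beta\frac1{\beta!}(\partial^\beta F)\,P^{(\beta)}(\partial)G.$$

Apply it to each term of $R_i$ and put $\gamma=\alpha+\beta$. Since $\sum_{|\alpha|=i}\binom{\gamma}{\alpha}=\binom{|\gamma|}{i}$, we obtain $R_i=\sum_s\binom siS_s$.

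The sum $\sum_{i<r}(-1)^i\binom si$ equals $1$ for $s=0$ and $(-1)^{r-1}\binom{s-1}{r-1}$ for $s\ge1$. The latter vanishes for $1\le s<r$. Rearranging gives (4). ∎

### A.3 Explicit neurons and gates

**The terms $R_i$ with $i<r$.** If $F$ is homogeneous of degree $|\tau|$, its coefficient at $\xi^\tau$ is

$$F_\tau=\frac1{\tau!}\sum_{0\le\pi\le\tau}(-1)^{|\tau-\pi|}\binom\tau\pi F(\pi).\tag{5}$$

Indeed, the sum is the finite difference of order $\tau$ at the origin. It sends $\xi^\tau$ to $\tau!$. It kills every other monomial of the same degree, since such a monomial has some exponent smaller than that in $\tau$.

For each $\alpha$ with $|\alpha|<r$, and each $\pi\in\mathbb N^n$ with $|\pi|\le2\ell-|\alpha|$, introduce a memory neuron with input

$$M_{\alpha,\pi}(u)=(\partial^\alpha v)(\pi)\;k(\pi).$$

This is a product of two linear forms in $u$, so the neuron has at most $2d+1$ weights. By (3) and (5), the coefficient of $\xi^\nu$ in $\sum_{i<r}(-1)^iR_i$ is

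$$\sum_{|\mu|=\ell}q_\mu\left[\sum_{\substack{\alpha\le\mu\\|\alpha|<r}}\frac{(-1)^{|\alpha|}}{\alpha!\,(\mu-\alpha)!\,\nu!}\sum_{0\le\pi\le\tau}(-1)^{|\tau-\pi|}\binom\tau\pi M_{\alpha,\pi}\right],\qquad\tau=\nu+\mu-\alpha.$$

We use $d$ query neurons for the $q_\mu$, and one gate for each of the $d^2$ pairs $(\nu,\mu)$. There are at most $2^\ell$ choices of $\alpha$ and $4^\ell$ choices of $\pi$. Each gate therefore has at most $8^\ell+2$ weights, including its readout weight.

**The terms $S_s$ with $s\ge r$.** Substitute $v_\mu=\sum_aV_{\mu a}u_a$ and (3) into the definition of $S_s$. This gives

$$S_s=\sum_{a=1}^d\ \sum_{|\epsilon|=|\eta|=\ell-s}Q_{a,\epsilon,\eta}(x)\sum_{|\delta|=s}\binom{\delta+\eta}{\delta}\,u_a\,u_{\delta+\eta}\;\xi^{\delta+\epsilon},$$

where

$$Q_{a,\epsilon,\eta}(x)=\sum_{|\gamma|=s}\binom{\gamma+\epsilon}{\gamma}V_{\gamma+\epsilon,a}\,q_{\gamma+\eta}.$$

Each $Q_{a,\epsilon,\eta}$ is a linear form in $x$ and does not depend on $\delta$. It takes one query neuron with at most $d+1$ weights, and there are $dN_{\ell-s}^2$ of them.

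For each $(a,\epsilon,\eta,\delta)$, one gate multiplies this query neuron by the memory neuron $u_au_{\delta+\eta}$ and writes to output $\delta+\epsilon$. The scalar coefficients, including the one in (4), go into its readout weight. This takes at most $dN_{\ell-s}^2N_s$ gates with three weights each.

By Lemma 4, the two families of gates together compute $f$.

### A.4 Counting the weights

Take $(n,\ell,r)=(10\kappa,3\kappa,2\kappa)$, where $\kappa$ is the least positive integer for which $N_\ell\ge d$. Let

$$\varphi(y)=(10+y)\ln(10+y)-10\ln10-y\ln y,\qquad\varphi(0)=0.$$

The entropy bound gives $N_j\le\binom{n+j}{n}\le e^{\kappa\varphi(j/\kappa)}$. Stirling's formula and the minimality of $\kappa$ give $\ln d=\kappa\varphi(3)+O(\log\kappa)$. In particular, $N_\ell=d^{1+o(1)}$. Numerically,

$$\varphi(1)\approx3.350997,\quad\varphi(2)\approx5.406735,\quad\varphi(3)\approx7.022654,\quad\varphi(4)\approx8.375774.$$

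The function $\varphi$ is increasing and concave, so $\varphi(y)+\varphi(6-y)$ increases on $[0,3]$. The number of neurons $M_{\alpha,\pi}$ is therefore

$$\sum_{i<r}N_i\binom{n+2\ell-i}{n}\le r\,e^{\kappa(\varphi(2)+\varphi(4))}=O(d^{1.9626}).$$

Their gates each have $8^\ell+2=e^{9\kappa\ln2}+2=O(d^{0.8884})$ weights.

For $s\ge r$ we have $N_{\ell-s}^2\le e^{2\kappa\varphi(1)}$ and $N_s\le N_\ell$, and $2\varphi(1)/\varphi(3)<0.9544$. Summing over the $O(\log d)$ values of $s$ gives $O(d^{1.9544})$ query neurons and $O(d^{2.9544})$ gates.

These are the entries of Table 2, and the total size is $O(d^{2.963})$. ∎

## B Lower bound for side gating

This appendix proves Theorem 2. We use the following standard facts about semialgebraic sets and maps (van den Dries, 1998).

- Closures and projections of semialgebraic sets are semialgebraic, and a semialgebraic set of positive measure has nonempty interior.
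- A semialgebraic family of nonempty sets admits a semialgebraic selection.
- A semialgebraic map is differentiable almost everywhere.
- In a semialgebraic family of functions of one variable, each function is continuous and monotone on each of a bounded number of intervals, which cover all but finitely many points of its domain. The bound is uniform over the family.

### B.1 Reduction to a polynomial map

Let $\mathcal P$ be the space of $\mathbb R^d$-valued polynomials that are homogeneous of degree two in $u$ and of degree one in $x$. We equip it with the maximum norm on coefficients.

Feed the sequence $(x_1,x_2)=(u,x)$. The component of $y_2$ in $\mathcal P$ is $T_V=Vu\,(u^\top Ax)$ for attention. For a side-gated network, it is

$$\Phi=\sum_j\lambda_jD_{\cdot j}\,(a_j\cdot u)(b_j\cdot u)(e_j\cdot x),\tag{6}$$

where $a_j,b_j,e_j$ are the rows of $W^{\rm in}_{\rm m},W^{\rm in}_{\rm x},W^{\rm side}$ without their constant coordinate.

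Both outputs are polynomials of degree at most three, and the Gaussian $L^2$ norm is a norm on such polynomials. It thus suffices to bound $\|\Phi-T_V\|$ away from zero.

After deleting neurons that have no nonzero weight, there are finitely many sparsity patterns with $w<d^2(d+1)/2$ weights. Fix one, so that (6) is a polynomial map $\Phi:\mathbb R^w\to\mathcal P$. It suffices to show that the semialgebraic set

$$\mathcal B=\{V:\ T_V\in\overline{\Phi(\mathbb R^w)}\}$$

has measure zero.

### B.2 Tangent directions

Each weight occurs in at most one factor of one term of (6). Hence $\partial\Phi/\partial\theta_i=F_i(u)\,l_i(x)$ at every $\theta\in\mathbb R^w$, for a vector-valued quadratic form $F_i$ and a linear form $l_i$. Consequently,

$$\dim\operatorname{span}\{P(\cdot,x):\ P\in\operatorname{im}d\Phi_\theta,\ x\in\mathbb R^d\}\le w.\tag{7}$$

Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis, and put $T_{ia}=\partial T_V/\partial V_{ia}$. Then $T_{ia}(u,A^{-1}\mathbf e_b)=u_au_b\,\mathbf e_i$. These functions span the whole space of vector-valued quadratic forms, which has dimension $d^2(d+1)/2$.

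Spanning is an open condition. So there is $\varepsilon_0>0$ such that the functions $P_{ia}(\cdot,A^{-1}\mathbf e_b)$ still span this space whenever $\|P_{ia}-T_{ia}\|<\varepsilon_0$ for all $i,a$. By (7), such a family $(P_{ia})$ cannot lie in any $\operatorname{im}d\Phi_\theta$.

### B.3 Passing to the limit

Suppose that $\mathcal B$ has positive measure, so that it contains a cube $\mathcal Q$. Choose a semialgebraic map $\theta:\mathcal Q\times(0,1)\to\mathbb R^w$ such that

$$\Delta_\varepsilon(V)=\Phi(\theta(V,\varepsilon))-T_V\quad\text{satisfies}\quad\|\Delta_\varepsilon(V)\|\le\varepsilon.$$

Along every axis-parallel segment of $\mathcal Q$, each coordinate of $\Delta_\varepsilon$ has a number of monotone pieces that is bounded independently of $\varepsilon$ and of the segment. On each piece, the integral of its absolute derivative is at most $2\varepsilon$. By Fubini's theorem,

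$$\int_{\mathcal Q}\sum_{i,a}\Big\|\frac{\partial\Delta_\varepsilon}{\partial V_{ia}}\Big\|\,dV=O(\varepsilon).$$

For small $\varepsilon$, there is therefore a point $V$ at which $\theta(\cdot,\varepsilon)$ is differentiable and all these derivatives have norm less than $\varepsilon_0$. At this point, the polynomials

$$P_{ia}=d\Phi_\theta\,\frac{\partial\theta}{\partial V_{ia}}=T_{ia}+\frac{\partial\Delta_\varepsilon}{\partial V_{ia}}$$

lie in $\operatorname{im}d\Phi_\theta$. This contradicts Appendix B.2. ∎

## C Lower bound for output gating

This appendix proves Theorem 3.

### C.1 Linear circuits

Let $\operatorname{nnz}(M)$ be the number of nonzero entries of $M$. Let $\operatorname{wires}_L(M)$ be the minimum of $\sum_i\operatorname{nnz}(M_i)$ over all real factorizations $M=M_L\cdots M_1$, with arbitrary intermediate dimensions.

**Fact 5** (Ye, 2026, Theorem 14.5 and Equation 14.2). *There is an absolute constant $C\ge1$ such that the following hold for all $n,L\ge1$ and $N\ge2$.*

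*(a) For any real $N\times N$ matrices $M_1,\dots,M_n$,*

$$\operatorname{wires}_L(M_1\otimes\dots\otimes M_n)\le(LN)^C\,N^{n(1+C/L^2)}.$$

*(b) If the entries of the $N\times N$ matrix $U$ are algebraically independent over $\mathbb Q$, then*

$$\operatorname{wires}_L(U^{\otimes n})\ge N^{n(1+1/(2L^2))}.$$

Ye states (b) for circuit coefficients in the algebraic closure of $\mathbb Q(U)$. This covers real coefficients. A factorization with prescribed zeros solves a polynomial system over $\mathbb Q(U)$, which by the Nullstellensatz then has a solution in that closure.

The quantity $\operatorname{wires}_L$ is unchanged by permuting rows or columns, or by adding zero rows. Running circuits in parallel shows that it is subadditive under sums and direct sums. Taking Kronecker products layer by layer shows that it is submultiplicative. By Fekete's lemma, the limit

$$\sigma_L(M)=\lim_{n\to\infty}\operatorname{wires}_L(M^{\otimes n})^{1/n}$$

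exists. It satisfies $\sigma_1(M)=\operatorname{nnz}(M)$ and

$$\begin{aligned}\sigma_{L+L'}(MM')&\le\max\{\sigma_L(M),\sigma_{L'}(M')\},\\ \sigma_L(I_j\otimes M)&\le j\,\sigma_L(M),\\ \sigma_L(M+M')&\le\sigma_L(M)+\sigma_L(M').\end{aligned}\tag{8}$$

The first inequality follows from $(MM')^{\otimes n}=M^{\otimes n}M'^{\otimes n}$, and the second from the bound for direct sums. For the third, take $\beta>\sigma_L(M)$ and $\beta'>\sigma_L(M')$, and expand $(M+M')^{\otimes n}$. A term with $j$ factors $M$ costs $O(\beta^j\beta'^{\,n-j})$ wires, so the total is $O((\beta+\beta')^n)$.

### C.2 From a network to an encoder

**Lemma 6.** *Let $d\ge2$ and let $A$ be invertible. Suppose that an RNN with output gating, of size at most $w$, implements (1). Put $p=\lfloor d/2\rfloor$ and $\rho=\lceil4w/(dp)\rceil$. There are a $p\times p$ submatrix $U$ of $V$, a linear map $E:\mathbb R^{p\times p}\to\mathbb R^{p\times\rho p}$, and $p\times\rho p$ matrices $G_1,\dots,G_p$ with the following properties.*

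1. *For every $B\in\mathbb R^{p\times p}$, row $i$ of $UB$ is obtained by applying $G_i$ to row $i$ of $E(B)$.*
2. *$E=E_3E_2X$, where $\operatorname{nnz}(E_2)\le w$ and $\operatorname{nnz}(E_3)\le2w$.*
3. *Row $j$ of $X$ has at most $z_j^2$ nonzero entries, for integers $0\le z_j\le2d$ with $\sum_jz_j\le w$.*

*Proof.* Let $g^{[1]}$ and $g^{[2]}$ be the linear and quadratic parts of the input gating. Thus $g^{[2]}_j(u)=(a_j\cdot u)(b_j\cdot u)$, with $a_j,b_j$ as in (6). Put $z_j=\operatorname{nnz}(a_j)+\operatorname{nnz}(b_j)$. Let $P_s,Q_s$ be the rows of the two output gating matrices.

On the sequence $(u,x)$, compare the parts of $y_2$ that have degree two in $u$ and degree one in $x$. With $H(u)=\lambda\odot g^{[2]}(u)$, we get

$$Vu\,(u^\top Ax)=\sum_sD_{\cdot s}\Big[(P_s\cdot H(u))\,(Q_s\cdot g^{[1]}(x))+(Q_s\cdot H(u))\,(P_s\cdot g^{[1]}(x))\Big].\tag{9}$$

Substitute $u=(u',u'')$ and $x=A^{-1}(0,q)$, with $u',u'',q\in\mathbb R^p$, appending a zero coordinate to $(u',u'')$ and $(0,q)$ if $d$ is odd. Keep the terms that are bilinear in $(u',u'')$. The left side becomes $V_1Bq$, where $B=u'u''^\top$ and $V_1$ consists of the first $p$ columns of $V$. On the right side, $H_j(u)$ is replaced by

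$$X_j(B)=\lambda_j\big(a_j'^\top Bb_j''+b_j'^\top Ba_j''\big),$$

where primes denote the corresponding blocks of coordinates. This linear form has at most $z_j^2$ nonzero coefficients. Both sides are linear in $B$, so the identity extends to all $B\in\mathbb R^{p\times p}$.

Letting $q$ range over a basis shows that row $i$ of $V_1B$ is a linear function of the numbers $P_s\cdot X(B)$ and $Q_s\cdot X(B)$ for which $D_{is}\ne0$.

At least $p$ rows of $D$ have at most $2w/d$ nonzero entries. Choose $p$ of them, and let $U$ be the corresponding rows of $V_1$. Let $E_2$ stack the rows $P_s$ and $Q_s$. Let $E_3$ copy, for each chosen output, the at most $4w/d\le\rho p$ numbers that it needs, padded with zeros. The three properties follow. ∎

When $U$ is invertible, the map $B\mapsto UB$ has rank $p^2$ and factors through both $X$ and $E_2$. The network then has $\Omega(d^2)$ recurrent neurons and $\Omega(d^2)$ gates. Its dense parameter count is thus $\Omega(d^4)$, which is why improvements must come from sparsity.

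### C.3 The encoder has small circuits

**Lemma 7.** *In Lemma 6, assume $w\ge d^2$. For every integer $L_0\ge2$,*

$$\sigma_{L_0+2}(E)\le2w\,(2d)^{2^{1-L_0}}\log_2(4d).$$

*Proof.* Split the nonzero rows of $X$ into classes $z\le z_j<2z$, for $z=1,2,4,\dots$. There are at most $\log_2(4d)$ classes. The matrix $X_z$ formed by one class has at most $w/z$ rows, $p^2\le w$ columns, and at most $2zw$ nonzero entries.

Let $n=2^{L_0-1}n_1$. Divide the $n$ factors of $X_z^{\otimes n}$ into $L_0$ groups, of sizes

$$n_1,\ n_1,\ 2n_1,\ \dots,\ 2^{L_0-2}n_1.$$

Apply one group in each layer. If the current group has $b$ factors and $a$ factors have already been applied, the layer has at most

$$(w/z)^a\,(2zw)^b\,w^{n-a-b}\le(2w)^n\,z^{b-a}$$

nonzero entries. Here $b-a=n_1$ in the first layer, and $b=a$ in all the others. Letting $n_1\to\infty$ gives

$$\sigma_{L_0}(X_z)\le2w\,(2d)^{2^{1-L_0}}.$$

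By (8), we can sum over the classes and append $E_2$ and $E_3$ as two further layers. ∎

### C.4 Postponing the decoders

Fix an integer $m\ge1$. Consider arrays with $m$ indices $i_1,\dots,i_m\in\{1,\dots,p\}$, and a last index whose length starts at $p$. For $j=1,\dots,m$, define three maps.

- $E^{(j)}$ acts on arrays whose last index has length $\rho^{j-1}p$. It cuts that index into chunks of length $p$ and applies $E$ to index $i_j$ and each chunk. The new length is $\rho^jp$.
- $\Gamma_j$ applies $G_{i_j}$ to each of the resulting chunks of length $\rho p$, restoring the length $\rho^{j-1}p$.
- $U_j$ multiplies by $U$ along index $i_j$, whatever the length of the last index.

Lemma 6 gives $\Gamma_jE^{(j)}=U_j$. For $j'<j$, the map $\Gamma_{j'}$ neither acts on nor depends on $i_j$, so it commutes with $U_j$. Induction on $m$ yields

$$\Gamma_1\cdots\Gamma_m\,E^{(m)}\cdots E^{(1)}=U_m\cdots U_1.$$

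Let $\Gamma$ be $\Gamma_1\cdots\Gamma_m$ followed by multiplication by $U$ along the last index. Then

$$U^{\otimes(m+1)}=\Gamma\,E^{(m)}\cdots E^{(1)}.\tag{10}$$

Up to permutations, $E^{(j)}$ consists of $p^{m-1}\rho^{j-1}$ copies of $E$. Hence

$$\sigma_{L_0+2}(E^{(j)})\le p^{m-1}\rho^{m-1}\,\sigma_{L_0+2}(E).\tag{11}$$

The map $\Gamma$ is block diagonal, with $p^m$ blocks of format $p\times\rho^mp$. So $\Gamma^{\otimes n}$ is a direct sum of $p^{mn}$ Kronecker products of $n$ blocks. Pad the blocks with zero rows to make them square. For $p\ge2$, Fact 5(a) then gives

$$\sigma_L(\Gamma)\le p^m(\rho^mp)^{1+C/L^2}.\tag{12}$$

### C.5 Choice of constants

Fix an integer $m\ge32C$. Then fix $L_0\ge2$ large enough that

$$2^{1-L_0}\le\frac1{16m(L_0+2)^2}.$$

Put $L=m(L_0+2)$ and $c=1/(16L^2)$. These are absolute constants, and they satisfy

$$mc\le1,\qquad2^{1-L_0}\le mc,\qquad(1+mc)\,C/L^2\le mc.\tag{13}$$

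Suppose that a network of size at most $w=d^{2+c}$ implements (1) under the hypotheses of Theorem 3. Then $p=\Theta(d)$ and $\rho=\Theta(d^c)$. By Lemma 7, (11), (12) and (13),

$$\sigma_{L_0+2}(E^{(j)})\le d^{\,m+1+mc+2^{1-L_0}+o(1)}\le d^{\,m+1+2mc+o(1)},$$

$$\sigma_L(\Gamma)\le d^{\,m+1+mc+(1+mc)C/L^2+o(1)}\le d^{\,m+1+2mc+o(1)}.$$

The $o(1)$ terms depend only on $d$. The $m$ encoders in (10) have total depth $L$, and $\Gamma$ adds another $L$. By (8),

$$\sigma_{2L}\big(U^{\otimes(m+1)}\big)\le d^{\,m+1+2mc+o(1)}.$$

The entries of $U$ are algebraically independent, since $U$ is a submatrix of $V$. Fact 5(b) at depth $2L$ gives

$$\sigma_{2L}\big(U^{\otimes(m+1)}\big)\ge p^{(m+1)(1+1/(8L^2))}=d^{\,m+1+2(m+1)c-o(1)}.$$

The two bounds contradict each other once $d$ exceeds an absolute constant $d_0$. This proves Theorem 3. ∎
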